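\documentclass[11pt,a4paper]{article}

\usepackage[T1]{fontenc}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{a4wide}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{dfn}{Definition}[section]

\def\Ker{\mathop{\rm Ker}\nolimits}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\one}{\mathbf{1}}

\title{Conditional lower bounds for efficient transductive\\
sparse regression, even on a fixed incoherent design}
\author{Claude}
\date{Autonomous unpublished manuscript}

\allowdisplaybreaks

\begin{document}

\maketitle

\begin{abstract}
In transductive sparse regression, $n$ labeled observations are used to predict an $s$-sparse linear function of $p$ covariates at given points. We ask whether the Transductive LASSO and Dantzig Selector of Alquier and Hebiri can be improved into an efficient method that reaches the minimax risk of the design at hand. Under conjectures from average-case complexity, the answer is negative.

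Our main example is a fixed design with entries $\pm1$ and mutual coherence $o(1/s)$, whose transductive minimax risk is $O(\sigma^2s\log^2(p)/n)$. If tensor PCA is hard for polynomial-size circuits, then for every $k$ there is such a design on which every polynomial-size circuit has worst-case error at least of order $\sigma^2s\log^k(p)/n$. The circuit may depend on the design in an arbitrary way. Under the subexponential form of the conjecture, and with $\log p$ a small power of $s$, the gap becomes $s^{1/5-\delta}$ for any $\delta>0$.

In the other direction, when the labeled design is a restricted isometry, a Dantzig Selector with $2p$ constraints is within a factor $\sqrt s$ of the minimax risk, up to logarithms, for every set of unlabeled points. Under the planted clique conjecture, this exponent is optimal for polynomial-time algorithms that receive the design as an input.
\end{abstract}

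\section{Introduction}

A statistician who fits a high dimensional model often knows the points at which predictions will be needed. Transductive methods, advocated by Vapnik \cite{Vap98}, aim at these predictions directly. Alquier and Hebiri \cite{AH10} brought this idea to sparse regression by defining transductive versions of the LASSO \cite{Tib96} and of the Dantzig Selector \cite{CT07}. This paper studies how far such methods can be improved while remaining computable.

We work in their model,
\begin{equation}\label{model}
Y=X\beta^*+\varepsilon,\qquad \varepsilon\sim\mathcal N(0,\sigma^2I_n),\qquad \|\beta^*\|_0\le s,
\end{equation}
where $X$ is a deterministic $n\times p$ matrix and $\sigma$ is known. The $m\times p$ matrix $Z$ consists of the rows of $X$ followed by $m-n$ unlabeled rows. The target is $A\beta^*$ with $A=\sqrt{n/m}\,Z$, so that a squared error divided by $n$ is the mean squared error over the $m$ points. We write $X_j$ and $A_j$ for columns, $\|\cdot\|_\alpha$ for the $\ell_\alpha$-norm, and $\|\cdot\|_0$ for the number of non-zero coordinates.

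The results of \cite{AH10} are sparsity inequalities, that is, bounds of order $\kappa^2\sigma^2s\log p$ on $\|A(\hat\beta-\beta^*)\|_2^2$. They need a restricted eigenvalue condition on $A$, and $\kappa$ measures the quality of a preliminary estimator. Bellec et al.\ \cite{BDGP18} proved oracle inequalities when the labeled and unlabeled points have the same distribution. For a single test point and a random design, Tripuraneni and Mackey \cite{TM20} showed that debiasing can improve on the LASSO by a factor $s\log p$. Juditsky and Nemirovski \cite{JN26} optimize the constraints of the Dantzig Selector against a computable risk bound, for general $X$ and $A$.

The natural benchmark is the minimax risk of the given pair $(X,A)$. In several neighbouring problems, efficient estimators reach the corresponding benchmark up to logarithms. This holds for in-sample prediction over an $\ell_1$-ball with any design \cite{Zha13}, for linear images of intersections of ellipsoids \cite{JN20}, and for denoising over symmetric norm balls \cite{Ney26}. The computational lower bounds for sparse prediction in \cite{ZWJ14,KKMR24,BDT24} use ill-conditioned designs, and those of \cite{XH26} concern tests on one linear functional when the covariance of the design is unknown. One might therefore hope that, for a well-conditioned $X$, some convex program satisfies a transductive sparsity inequality whenever any estimator does. We obtain the following results.
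\begin{itemize}
\item There are fixed designs, with mutual coherence $o(1/s)$, whose minimax risk is $O(\sigma^2s\log^2p)$. If tensor PCA is hard for circuits, no polynomial-size circuit improves on the worst-case guarantee of the ordinary Dantzig Selector there by more than one logarithm (Theorem~\ref{thmfixed}). The resulting gap is any prescribed power of $\log p$ under the polynomial form of the conjecture. It is $s^{1/5-\delta}$ under the subexponential form, with $\log p$ a small power of $s$.
\item If $X$ is a restricted isometry, a variant of the Transductive Dantzig Selector loses at most a factor $\sqrt s$, up to logarithms, for every $A$ (Theorem~\ref{thmupper}).
\item If the design is part of the input, then under the planted clique conjecture every polynomial-time estimator loses a factor $s^{1/2-\delta}$ on some instances with orthogonal $X$ (Theorem~\ref{thmclique}).
\end{itemize}
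The first result is the main one. Nothing is planted in its design, and the statistician may study the design for an unlimited time before seeing the labels. The difficulty comes from the noise in the labels alone.

Section~\ref{estim} defines the estimators and Section~\ref{designs} constructs the designs. Section~\ref{thms} states the assumptions and the results. All proofs are in Section~\ref{proofs}.

\section{Definition of the estimators}\label{estim}

\subsection{Definitions}

An estimator $\hat\theta$ of $A\beta^*$ is any measurable function of $Y$. It may depend on $(X,A,s,\sigma)$, and need not have the form $A\hat\beta$. The minimax risk of the design is
$$
R^*=R^*(X,A,s)=\inf_{\hat\theta}\ \sup_{\|\beta^*\|_0\le s}\E\|\hat\theta-A\beta^*\|_2^2 .
$$

\begin{dfn}[Efficient estimators]
An estimator is \emph{efficient} if a randomized polynomial-time algorithm computes it from $(X,A,Y,s,\sigma)$. Given a sequence of designs, a sequence of estimators is \emph{efficient after preprocessing} if each of them is computed from $Y$ by a randomized circuit of size polynomial in $(m,p)$. The circuit may depend arbitrarily on the design.
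\end{dfn}

As is customary, we neglect the rounding of real numbers to polynomially many digits; see \cite{MW15} for a treatment of this point. Our upper bound uses the following efficient estimator.

\begin{dfn}[The augmented Dantzig Selector]\label{dfnads}
For $j=1,\dots,p$, let
$$
a_j\in\arg\min_{a\in\R^n}\Big\{\|a\|_2+\frac{s}{\sqrt n}\|A'A_j-X'a\|_\infty\Big\}.
$$
Given $\eta\in(0,1)$, the estimator $\check\beta$ minimizes $\|\beta\|_1$ under the constraints
$$
|a'(Y-X\beta)|\le\sigma\|a\|_2\sqrt{2\log(2p/\eta)}
\quad\text{for all }a\in\{X_1,\dots,X_p,a_1,\dots,a_p\}.
$$
We set $\check\beta=0$ if these constraints are infeasible.
\end{dfn}

Suppose that $\Ker X\subset\Ker A$ and that we impose $X'a_j=A'A_j$. The last $p$ constraints are then those of the Transductive Dantzig Selector based on least squares, with one tolerance per coordinate. Trading bias against variance in the choice of $a_j$ goes back to Donoho \cite{Don94}. The estimator $\check\beta$ belongs to the polyhedral family of \cite{JN20,JN26}; what we add is its comparison with $R^*$.

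\subsection{A discussion on preprocessing}

The methods of \cite{AH10} leave much freedom. One may change the matrix used in the criterion, the preliminary estimator and the tuning parameters. One may also add weights, add polynomially many constraints, or iterate the procedure. The best choices for a given design may be very expensive to find. Once they are found, the procedure is efficient after preprocessing, provided that its preliminary estimator is. A lower bound for this class therefore covers all such design-dependent improvements at once.

\section{The product designs}\label{designs}

Fix integers $k\ge3$ and $r>2k$. Let $d\to\infty$, and let $p=p(d)$ be such that $q=\log p$ satisfies
\begin{equation}\label{range}
10\,r\log d\le q\le d^{(r-2k)/(r+2k)} .
\end{equation}
Set
$$
s=\lfloor d^r/q^{r-k}\rfloor,\qquad n=s\,d^{r+k},\qquad m=2n .
$$
Draw $rd$ independent vectors $g_{a,b}$, for $a\le r$ and $b\le d$, uniformly in $\{-1,1\}^p$. The \emph{product points} are the $d^r$ coordinatewise products
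$$
g_{1,b_1}\odot\cdots\odot g_{r,b_r},\qquad (b_1,\dots,b_r)\in\{1,\dots,d\}^r .
$$
They form a row product of random matrices in the sense of \cite{Rud12}.

\begin{dfn}[Product design]
The labeled rows are $d^{2k}$ copies of each product point, together with $n-d^{r+2k}$ further independent uniform vectors of $\{-1,1\}^p$. The unlabeled rows are $sd^k$ copies of each product point.
\end{dfn}

The unlabeled points thus come from a subpopulation that is rare in the labeled sample. Each of them also occurs with a label, so $\Ker Z=\Ker X$. All columns are normalized: $X_j'X_j/n=Z_j'Z_j/m=1$.

Here is the idea, informally. The independent rows determine each coordinate of $\beta^*$ up to the usual threshold. On the product points, the remaining error is a tensor of order $r$. Its large part lies in a convex hull of tensor products of low dimensional vectors, and least squares over this hull estimates it well. On the other hand, almost every rank-one sign tensor is produced by coefficients below the threshold. Detecting them is the tensor PCA problem.

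\section{Theoretical results}\label{thms}

\subsection{Assumptions}

The first assumption concerns the labeled design. It is a two-sided form of the restricted eigenvalue condition of \cite{BRT09}, with a constant $K\ge1$.
\begin{description}
\item[Assumption ${\rm RI}(s,K)$:] every $h\in\R^p$ with $\|h\|_1\le2\sqrt s\,\|h\|_2$ satisfies
$$K^{-1}\|h\|_2\le \|Xh\|_2/\sqrt n\le K\|h\|_2 .$$
\end{description}

The other two assumptions are computational. For $w\in\{-1,1\}^{r\times d}$ with rows $w_1,\dots,w_r$, let
$$\Phi(w)=d^{-r/2}\,w_1\otimes\cdots\otimes w_r ,$$
a unit vector of $\R^{d^r}$. Tensor PCA \cite{MR14} is the problem of testing $T=\xi$ against $T=\lambda\Phi(w)+\xi$, where $w$ is uniform and $\xi$ is standard Gaussian. Below, $\lambda$ and $q$ are functions of $d$.
\begin{description}
\item[Assumption ${\rm TP}(r,\lambda,q)$:] no sequence of randomized circuits of size $e^{O(q)}$ solves this problem, for all large $d$, with error probabilities summing to at most $2/3$.
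\end{description}
The assumption gets weaker as $\lambda$ decreases, because one can add noise. It follows from the same statement for a symmetric spike in dimension $rd$, with $\lambda$ multiplied by a constant, by extracting an off-diagonal block.

The best known algorithms with running time $e^{q}$ need $\lambda\ge\sqrt q\,(d/q)^{r/4}$, up to logarithms \cite{BGL17,WEM19}. This trade-off is matched by low-degree lower bounds \cite{KWB19}, and is conjectured to be optimal. We use the conjecture for circuits, in one of two forms. In both, $\lambda$ is below the threshold by a power of $d$.
\begin{itemize}
\item \emph{Polynomial form:} ${\rm TP}(r,d^{r/4-\delta},\log d)$ holds for all $r\ge3$ and $\delta>0$.
\item \emph{Subexponential form:}\ ${\rm TP}(r,d^{(1-\gamma)r/4},d^\gamma)$ holds for all $r\ge3$ and $\gamma\in(0,1)$.
\end{itemize}

The last assumption is the search form of the planted clique conjecture; see \cite{AKS98,BR13}.
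\begin{description}
\item[Assumption ${\rm PC}$:] let $0<\gamma<1/2$. In an Erd\H{o}s--R\'enyi graph with $3N$ vertices and edge probability $1/2$, plant a clique on a uniform set of $\lceil N^\gamma\rceil$ vertices. No randomized polynomial-time algorithm finds a clique of this size with probability at least $1/2$ for all large $N$.
\end{description}

\subsection{Main results}

Our first theorem describes the product designs. Only its last part is conditional.

\begin{thm}\label{thmfixed}
Fix $k\ge3$, $r>2k$ and a sequence $p(d)$ satisfying \eqref{range} for large $d$. There are constants $C,c>0$, depending only on $r$, and sets $\mathcal G_d$ containing the product design with probability tending to one, such that every sequence of designs $(X,Z)\in\mathcal G_d$ has the following properties.
\begin{enumerate}
\item[i)] The mutual coherence $\max_{j\ne l}|X_j'X_l|/n$ is $o(1/s)$.
\item[ii)] For large $d$,
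$$R^*\le C\sigma^2s\log^2p .$$
\item[iii)] For large $d$ and every $s$-sparse $\beta^*$, the ordinary Dantzig Selector $\hat\beta^{DS}$ with parameter $2\sigma\sqrt{n\log p}$ satisfies, with probability at least $1-1/p$,
$$\|A(\hat\beta^{DS}-\beta^*)\|_2^2\le C\sigma^2s\log^{k+1}p .$$
\item[iv)] Suppose that Assumption ${\rm TP}(r,(qd)^{k/2},q)$ holds, and let $\hat\theta$ be efficient after preprocessing. Then, for infinitely many $d$, there is an $s$-sparse $\beta^*$ such that, with probability at least $1/4$,
$$\|\hat\theta-A\beta^*\|_2^2\ge c\,\sigma^2s\log^kp .$$
\end{enumerate}
\end{thm}

Since $\|Ah\|_2^2\ge\|Xh\|_2^2/2$, part i) gives the restricted eigenvalue assumptions $H(X,3)$ and $H(A,3)$ of \cite{AH10}, with constants at least $1/4$ for large $d$. Their kernel condition holds too. By ii), a sparsity inequality is available to an estimator that uses the unlabeled points. By iii) and iv), an estimator that is efficient after preprocessing gains at most one logarithm, in the worst case, over a method that ignores them.

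The next result limits the size of such gaps.

\begin{thm}\label{thmupper}
Suppose that Assumption ${\rm RI}(s,K)$ holds, with $1\le s\le p$. For every matrix $A$ with $p$ columns and every $s$-sparse $\beta^*$, with probability at least $1-\eta$,
$$
\|A(\check\beta-\beta^*)\|_2^2\le C_K\sqrt{s\log(2s)}\ \log(2p/\eta)\ R^*(X,A,s),
$$
where $C_K$ depends only on $K$.
\end{thm}

Without preprocessing, the exponent of $s$ in this bound is optimal under Assumption ${\rm PC}$.

\begin{thm}\label{thmclique}
Suppose that Assumption ${\rm PC}$ holds. Let $\delta>0$, and let $\hat\theta$ be an efficient estimator. Take $n=p=s^2$, $m=2n$ and $X=\sqrt n\,I_n$. For infinitely many $s$, there are unlabeled points in $\{-1,1\}^p$ and an $s$-sparse $\beta^*$ such that, with probability at least $1/4$,
$$
\|\hat\theta-A\beta^*\|_2^2\ge s^{1/2-\delta}\,R^*(X,A,s).
$$
\end{thm}

In Theorem~\ref{thmclique} the clique is hidden in $Z$. The proof shows that preprocessing reduces the gap on these instances to a power of $\log p$. This is why Theorem~\ref{thmfixed} needs a different construction.

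\subsection{Examples of parameters}

The two ends of the range \eqref{range} give the following consequences.

\begin{cor}\label{corex}
In each case below, there is a sequence of designs with entries $\pm1$ and mutual coherence $o(1/s)$ with the stated properties. The lower bounds hold, in the sense of Theorem~\ref{thmfixed}-iv), for all estimators that are efficient after preprocessing.
\begin{enumerate}
\item[a)] Under the polynomial form of the tensor PCA conjecture, for any $k\ge3$: the dimension $p$ is polynomial in $s$, $R^*\le C\sigma^2s\log^2p$, and the squared error is at least $c\,\sigma^2s\log^kp$.
\item[b)] Under the subexponential form, for any $\delta>0$: $\log p\le s^\delta$, $R^*\le\sigma^2s^{1+\delta}$, and the squared error is at least $\sigma^2s^{6/5-\delta}$.
\end{enumerate}
\end{cor}

\section{Conclusion}

Under the stated conjectures, a well-conditioned labeled design does not make transductive prediction easy, although it makes the estimation of $\beta^*$ easy. For restricted isometries given as an input, the price of efficiency has exponent exactly $1/2$ in $s$, and a variant of the Transductive Dantzig Selector attains it. Unlimited preprocessing does not remove this price.

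Two questions remain open. With preprocessing, our results place the exponent between $1/5$ and $1/2$ and do not determine it. Moreover, the lower bound $1/5$ uses a dimension $p$ that is superpolynomial in $s$. When $p$ is polynomial in $s$, the gap that we prove on a fixed design is an arbitrary power of $\log p$.

\section{Proofs}\label{proofs}

Throughout this section we replace $X$, $A$, $\beta^*$, $Y$ by $X/\sqrt n$, $A/\sqrt n$, $\sqrt n\beta^*/\sigma$, $Y/\sigma$, and keep the same letters. The noise becomes standard, and squared errors are divided by $\sigma^2$. The constant $C$ may change from line to line. We use two standard facts, together with the bound $\Prob(|\mathcal N(0,1)|>x)\le e^{-x^2/2}$.

First, suppose that $\|X_j\|_2\le1$ for all $j$, and that $\|Xh\|_2^2\ge\|h\|_2^2/2$ for all $2s$-sparse $h$. Let $\hat\beta$ be the least squares estimator over $s$-sparse vectors, and $h=\beta^*-\hat\beta$. From $\|Xh\|_2^2\le2\|X'\varepsilon\|_\infty\|h\|_1$ we get $\|h\|_2\le4\sqrt{2s}\,\|X'\varepsilon\|_\infty$. Hence, for $p\ge2$,
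\begin{equation}\label{subset}
\E\|h\|_2^4\le C(s\log p)^2,\qquad \Prob\big(\|h\|_1>16s\sqrt{\log p}\big)\le1/p .
\end{equation}
Second, under ${\rm RI}(s,K)$, let $h=\beta-\beta^*$ with $\|\beta\|_1\le\|\beta^*\|_1$ and $\|X'Xh\|_\infty\le2K\tau$. At least half of $\|h\|_1$ lies on the support of $\beta^*$, and $\|Xh\|_2^2\le2K\tau\|h\|_1$. Hence
\begin{equation}\label{cone}
\|h\|_1\le2\sqrt s\,\|h\|_2,\qquad \|h\|_2\le4K^3\tau\sqrt s .
\end{equation}

\subsection{Proofs of Theorem \ref{thmfixed} and Corollary \ref{corex}}

Our first lemma locates all linear combinations of independent vectors, without any dependence on the dimension. Comparisons of random polytopes with bodies defined by one-dimensional marginals are classical; see \cite{DGT09}. The proof below combines the perceptron bound \cite{Nov62} with sample compression \cite{LW86}. We denote by $B$ the Euclidean unit ball.

\begin{lem}\label{lemhull}
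Let $V_1,\dots,V_p$ be i.i.d.\ vectors in $B$, with $p\ge2$. Let $L\subset B$ be compact, convex and symmetric, with support function $\psi$. Assume that $\Prob(u'V_1>\psi(u))\le p^{-3}$ for every $u$. Then, with probability at least $1-2p^{-2}$, for all $h\in\R^p$,
$$
\sum_jh_jV_j\ \in\ \|h\|_1L+4\sqrt{\log(ep)}\,\|h\|_2B .
$$
\end{lem}

\begin{proof}
Choose measurably $\ell(v)\in L$ with $v'\ell(v)=\psi(v)$. To a sequence of distinct indices $j_1,\dots,j_t$, with $t\ge0$, associate the vectors
$$
v_0=0,\qquad v_i=v_{i-1}+V_{j_i}-\ell(v_{i-1}).
$$
Call the sequence bad if more than $t$ other indices $j$ satisfy $v_t'V_j>\psi(v_t)$. The other $V_j$ are independent of $v_t$, so a given sequence is bad with probability at most $p^{t+1}p^{-3(t+1)}$. The probability that some sequence is bad is thus at most $\sum_{t\ge0}p^tp^{-2t-2}\le2p^{-2}$. Assume that none is.

Let $u$ be a unit vector, let $x>0$, and set $I=\{j:u'V_j\ge\psi(u)+x\}$. Starting from the empty sequence, append an unused $j\in I$ with $v_i'V_j\le\psi(v_i)$ for as long as one exists. Each step increases $u'v_i$ by at least $x$. It increases $\|v_i\|_2^2$ by
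$$2v_i'(V_j-\ell(v_i))+\|V_j-\ell(v_i)\|_2^2\le4 .$$
The final length $t$ therefore satisfies $tx\le2\sqrt t$. Every unused $j\in I$ has $v_t'V_j>\psi(v_t)$, so $|I|\le2t\le8/x^2$.

It follows that the $i$-th largest of the numbers $(u'V_j-\psi(u))_+$ is at most $\sqrt{8/i}$. Applying this to $u$ and $-u$ gives $\sum_j(|u'V_j|-\psi(u))_+^2\le16\log(ep)$. By the Cauchy--Schwarz inequality,
$$
u'\sum_jh_jV_j\le\psi(u)\|h\|_1+4\sqrt{\log(ep)}\,\|h\|_2 .
$$
This holds for every unit vector $u$, which is the claimed inclusion.
\end{proof}

The second lemma shows that an incoherent design cannot distinguish a well spread random sparse vector from its mean.

\begin{lem}\label{lemmean}
Let $X$ have unit columns, with $|X_j'X_l|\le\mu$ for $j\ne l$. Let $\pi\in\R_+^p$ with $\|\pi\|_1\le1$. Let $\zeta_1,\dots,\zeta_s$ be i.i.d., independent of $\varepsilon$, equal to the basis vector $e_j$ with probability $\pi_j$ and to $0$ otherwise. If $\beta^*=\frac12\sum_i\zeta_i$, the total variation distance between the laws of $X\beta^*+\varepsilon$ and $\frac s2X\pi+\varepsilon$ is at most $s(\mu^2+\|\pi\|_2^2)^{1/2}$.
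\end{lem}

\begin{proof}
The vectors $y_i=\frac12X(\zeta_i-\pi)$ are centered and lie in $B$. Since $e^x\le1+x+x^2$ on $[-1,1]$, the $\chi^2$ divergence of the law of $y_1+\varepsilon$ from that of $\varepsilon$ is
$$
\E e^{y_1'y_2}-1\le\E(y_1'y_2)^2\le\E(\zeta_1'X'X\zeta_2)^2\le\mu^2+\|\pi\|_2^2 .
$$
The middle inequality holds because a covariance matrix has a smaller Frobenius norm than the corresponding second moment matrix. Total variation is at most the square root of this divergence, and it does not increase when the same independent vector is added to both sides. We may thus remove the terms of $y_1+\dots+y_s+\varepsilon$ one at a time.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thmfixed}]
Put $\alpha=q/d$ and $\varrho^2=d^k/s$. The upper bound in \eqref{range} reads $(qd)^k\le\alpha^{-r/2}$. Hence $\alpha\to0$ and
\begin{equation}\label{scales}
\varrho^2\sim\alpha^{r-k},\qquad q^k\ge s\alpha^r\sim q^k,\qquad d^k\alpha^{r/2}\le q^{-k},\qquad s\le p^{1/10}.
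\end{equation}
Let $G_j\in\{-1,1\}^{r\times d}$ collect the $j$-th coordinates of the vectors $g_{a,b}$. Let $V$ be the matrix with i.i.d.\ columns $V_j=\Phi(G_j)$. Its rows are the product points divided by $d^{r/2}$.

Let $J:\R^{d^r}\to\R^n$ be the isometry that divides each coordinate by $d^k$ and copies it on the $d^{2k}$ corresponding labeled rows, with zeros elsewhere. Let $X^0$ be $X$ with its product rows set to zero. Then $X^0$ is independent of $V$, and
\begin{equation}\label{blocks}
X=X^0+\varrho JV,\qquad J'X^0=0,\qquad \|Ah\|_2^2=\tfrac12\|Xh\|_2^2+\tfrac12\|Vh\|_2^2 .
\end{equation}

\medskip\noindent\emph{Step 1: the body $L$.}
For a partition $\cP$ of $\{1,\dots,r\}$, let $B_\cP\subset B$ be the convex hull of the tensors $\bigotimes_{I\in\cP}x_I$, where $x_I$ is a unit vector of $(\R^d)^{\otimes I}$. Let $\|\cdot\|_\cP$ be its support function. Lata{\l}a's inequality \cite[Theorem 1]{Lat06} states that, for independent standard Gaussian vectors $\xi_1,\dots,\xi_r$ of $\R^d$, any tensor $u$ and any $t\ge2$,
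$$
\big(\E|u'(\xi_1\otimes\cdots\otimes\xi_r)|^t\big)^{1/t}\le C(r)\sum_\cP t^{|\cP|/2}\|u\|_\cP .
$$
Conditioning on the signs and using Jensen's inequality gives the same bound for uniform sign vectors, with an extra factor $(\pi/2)^{r/2}$. Take $t=3q$ and apply Markov's inequality. For a suitable $C_0=C_0(r)$, the support function $\psi$ of the Minkowski sum
$$
L=C_0\,d^{-r/2}\sum_\cP q^{|\cP|/2}B_\cP
$$
satisfies
\begin{equation}\label{tail}
\Prob(|u'V_j|>\psi(u))\le p^{-3}\quad\text{for all }u .
\end{equation}
Write $L=L_0+L_1$, where $L_0$ collects the partitions with $|\cP|\le r-k$. Then
\begin{equation}\label{radii}
L\subset C\alpha^{r/2}B,\qquad L_0\subset Cs^{-1/2}B .
\end{equation}

Let $\xi$ be a standard Gaussian tensor. Take a $1/(2r)$-net of the unit sphere for each block of $\cP$. The maximum of $\xi'\bigotimes_Ix_I$ over these nets is at least $\|\xi\|_\cP/2$. Every block has at most $r-|\cP|+1$ elements, so $\E\|\xi\|_\cP\le Cd^{(r-|\cP|+1)/2}$. Therefore
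\begin{equation}\label{width}
\E\sup_{y\in L_1}\xi'y\le C\sum_{|\cP|>r-k}\sqrt d\,\alpha^{|\cP|/2}\le C\sqrt d\,\alpha^{(r-k+1)/2}\le C\varrho\sqrt q .
\end{equation}

\medskip\noindent\emph{Step 2: the sets $\mathcal G_d$, and part i).}
We define $\mathcal G_d$ by the three properties \eqref{incl}, \eqref{coh} and \eqref{tilt} below. Each has probability $1-o(1)$.

By \eqref{tail} and \eqref{radii}, Lemma~\ref{lemhull} applies for large $d$ and gives
\begin{equation}\label{incl}
Vh\in\|h\|_1L+C\sqrt q\,\|h\|_2B\quad\text{for all }h .
\end{equation}
Hoeffding's inequality, \eqref{tail} with $u=V_l$, and a union bound give
\begin{equation}\label{coh}
|(X_j^0)'X_l^0|\le\sqrt{6q/n},\qquad |V_j'V_l|\le C\alpha^{r/2}\qquad\text{for all }j\ne l .
\end{equation}
The coherence $\mu$ of $X$ then satisfies
$$
s\mu\le s\sqrt{6q/n}+Cs\varrho^2\alpha^{r/2}\le\sqrt{6q/d^k}+Cq^{-k}\longrightarrow0,
$$
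which is part i).

For the third property, let $\vartheta^2=\alpha/(2r)$. For $w,G\in\{-1,1\}^{r\times d}$, set
$$
f_w(G)=\prod_{a,b}(1+\vartheta\,w_{a,b}G_{a,b}),\qquad \pi_j(w)=\frac{f_w(G_j)}{2p}\ge0 .
$$
For uniform $G$ we have $\E f_w(G)=1$, $\E f_w(G)\Phi(G)=\vartheta^r\Phi(w)$ and $\E f_w(G)^2=(1+\vartheta^2)^{rd}\le\sqrt p$. Writing $\pi=\pi(w)$, define
$$
\Delta(w)=\|\pi\|_2^2+\big(\|\pi\|_1-\tfrac12\big)^2+\|X^0\pi\|_2^2+\big\|V\pi-\tfrac12\vartheta^r\Phi(w)\big\|_2^2 .
$$
The columns are independent. For fixed $w$, each of the four terms therefore has expectation at most $\E f_w(G)^2/(4p)$, and $\E\Delta(w)\le p^{-1/2}$. Two applications of Markov's inequality show that, with probability at least $1-p^{-1/20}$,
\begin{equation}\label{tilt}
\Delta(w)\le p^{-2/5}\le s^{-4}\quad\text{for a fraction at least }1-p^{-1/20}\text{ of all }w .
\end{equation}
From now on the design is a fixed element of $\mathcal G_d$, and $d$ is large.

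\medskip\noindent\emph{Step 3: part ii).}
Let $\hat\beta$ be the $s$-sparse least squares estimator computed on the rows that are not product rows, and let $h=\beta^*-\hat\beta$. By \eqref{coh} and $\varrho\to0$, the bounds \eqref{subset} apply. By i), $X\hat\beta$ estimates $X\beta^*$ with risk at most $Csq$. In view of \eqref{blocks}, it remains to estimate $V\beta^*$.

We observe
$$
W=\varrho^{-1}J'Y-V\hat\beta=Vh+\varrho^{-1}\xi,
$$
where $\xi=J'\varepsilon$ is standard Gaussian and independent of $h$. Let $\hat y$ and $y_0$ be the Euclidean projections of $W$ and $Vh$ on the convex set $16s\sqrt q\,L_1$. Our estimator of $V\beta^*$ is $V\hat\beta+\hat y$. Expanding $\|W-\hat y\|_2^2\le\|W-y_0\|_2^2$ gives
$$
\|\hat y-Vh\|_2^2\le\|y_0-Vh\|_2^2+2\varrho^{-1}\xi'(\hat y-y_0).
$$
Since $\E\xi'y_0=0$, the last term has expectation at most $Csq$ by \eqref{width}.

If $\|h\|_1\le16s\sqrt q$, then \eqref{incl}, \eqref{radii} and $\|h\|_1\le\sqrt{2s}\,\|h\|_2$ give $\|y_0-Vh\|_2^2\le Cq\|h\|_2^2$. In all cases $\|y_0-Vh\|_2^2\le\|Vh\|_2^2\le2s\|h\|_2^2$. By \eqref{subset} and the Cauchy--Schwarz inequality,
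$$
\E\|y_0-Vh\|_2^2\le Csq^2+Cs^2q/\sqrt p\le Csq^2 .
$$
This proves ii).

\medskip\noindent\emph{Step 4: part iii).}
By i), Assumption ${\rm RI}(s,2)$ holds. With probability at least $1-1/p$ we have $\|X'\varepsilon\|_\infty\le2\sqrt q$. The error $h$ of the Dantzig Selector then satisfies \eqref{cone} with $\tau=2\sqrt q$. By \eqref{blocks}, \eqref{incl} and \eqref{radii},
$$
\|Ah\|_2^2\le C\alpha^r\|h\|_1^2+Cq\|h\|_2^2\le Cs^2\alpha^rq+Csq^2\le Csq^{k+1}.
$$

\medskip\noindent\emph{Step 5: part iv).}
Let $M=s\vartheta^r/4$. By \eqref{scales}, we can choose $c=c(r)>0$ such that $csq^k\le M^2/16$, and we also have $\varrho M\le(qd)^{k/2}$. Suppose that the conclusion fails. Then, for all large $d$ and all $s$-sparse $\beta^*$,
\begin{equation}\label{toogood}
\Prob\big(\|\hat\theta-A\beta^*\|_2<M/4\big)\ge3/4 .
\end{equation}
Given an instance $T$ of tensor PCA, add noise and rescale so that its signal strength becomes $\varrho M$. Draw an independent standard Gaussian vector $\xi\in\R^n$, and set
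$$\tilde Y=JT+(I_n-JJ')\xi .$$
Reject the null hypothesis when $\|\hat\theta(\tilde Y)\|_2\ge M/4$. This test is computed by a circuit of size $e^{O(q)}$.

Under the null hypothesis, $\tilde Y$ follows model \eqref{model} with $\beta^*=0$. By \eqref{toogood}, the test errs with probability at most $1/4$.

Under the alternative, $\tilde Y\sim\mathcal N(\varrho MJ\Phi(w),I_n)$ given $w$. Fix $w$ with $\Delta(w)\le s^{-4}$. Then $\|\pi(w)\|_1\le1$, and we can draw an $s$-sparse $\beta^*$ as in Lemma~\ref{lemmean} with $\pi=\pi(w)$. By \eqref{blocks},
$$
\big\|\tfrac s2X\pi-\varrho MJ\Phi(w)\big\|_2\le1/s .
$$
By Lemma~\ref{lemmean} and part i), the laws of $\tilde Y$ and $X\beta^*+\varepsilon$ are therefore at total variation distance $o(1)$, uniformly in such $w$.

Moreover, $\|\E V\beta^*-M\Phi(w)\|_2\le1/s$ and $\E\|V\beta^*-\E V\beta^*\|_2^2\le s/4=o(M^2)$. Thus $\|A\beta^*\|_2\ge\|V\beta^*\|_2/\sqrt2\ge M/2$ with probability $1-o(1)$. Applying \eqref{toogood} conditionally on $\beta^*$, we see that the test rejects with probability at least $3/4-o(1)$.

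By \eqref{tilt}, the two error probabilities sum to at most $1/2+o(1)$. This contradicts Assumption ${\rm TP}(r,(qd)^{k/2},q)$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{corex}]
For a), take $r=2k+1$ and $p=d^{10r}$. Then $s=d^{r-o(1)}$ and $(qd)^{k/2}=d^{r/4-1/4+o(1)}$, so Theorem~\ref{thmfixed} applies.

For b), take $r=k^2$, $\gamma=(k-2)/(k+2)$ and $p=\lfloor\exp(d^\gamma)\rfloor$. Then \eqref{range} holds for large $d$, and $(qd)^{k/2}\le d^{(1-\gamma)r/4}$. Here $s$ is of order $d^{k(5k-2)/(k+2)}$, so $\log^kp$ is of order $s^{(k-2)/(5k-2)}$. It suffices to choose $k$ large enough in terms of $\delta$.
\end{proof}

\subsection{Proof of Theorem \ref{thmupper}}

Define
$$
D=\max_{|S|=s}\sum_{j\in S}\|A_j\|_2^2,\qquad
\Omega=\max\{\|Ah\|_2:\ \|Xh\|_2\le1,\ \|h\|_1\le s\}.
$$
The next lemma compares both quantities with $R^*$, although the vectors that define $\Omega$ need not be sparse. Its proof uses the duality between priors and polynomial approximation \cite{LNS99}. The idea that sparse contamination can imitate a small shift appears in \cite{CJ10}.

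\begin{lem}\label{lemlower}
Under ${\rm RI}(s,K)$, we have $D\le K^2R^*$ and $\Omega^2\le CK^2\log(2s)\,R^*$.
\end{lem}

\begin{proof}
When the support $S$ is known, the minimax risk is ${\rm Tr}\,(A_S(X_S'X_S)^{-1}A_S')$. This is at least $K^{-2}\sum_{j\in S}\|A_j\|_2^2$, which gives the first bound.

For the second, take an estimator $\hat\theta$ with maximal risk $R<\infty$, a unit vector $u$, and set $v=A'u$. For $s$-sparse $\beta$, let
$$
b(\beta)=\E_\beta[u'\hat\theta]-v'\beta,\qquad a(\beta)=\E_\beta[(u'\hat\theta)\,\varepsilon].
$$
Then $|b(\beta)|\le\sqrt R$, and $\|a(\beta)\|_2\le\sqrt R$ by Bessel's inequality. Let $\beta$ be $(s-1)$-sparse, let $z\in\{\pm e_1,\dots,\pm e_p\}$, and set $g(t)=b(\beta+tz)$. Differentiating the Gaussian density gives $g'(0)=a(\beta)'Xz-v'z$. Since the $l$-th Hermite polynomial has variance $l!$, it also gives $|g^{(l)}(t)|\le K^l\sqrt{l!\,R}$ for all $t$ and $l\ge2$.

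Let $N=\lceil\log_2(2s)\rceil$ and $t_0=\sqrt N/(4K)$. On $[-t_0,t_0]$, the function $g$ differs from its Taylor polynomial of degree $N$ at $0$ by at most
$$
\sqrt R\,\frac{(Kt_0)^{N+1}}{\sqrt{(N+1)!}}\le\sqrt R\,\Big(\frac{\sqrt e}4\Big)^{N+1}\le\frac{\sqrt R}{2s}.
$$
Bernstein's inequality states that $|P'(0)|\le(N/t_0)\sup_{[-t_0,t_0]}|P|$ for every polynomial $P$ of degree at most $N$. By the Hahn--Banach theorem, $P\mapsto P'(0)$ is represented on these polynomials by a signed measure on $[-t_0,t_0]$ of norm at most $N/t_0$. This measure has total mass zero. It therefore equals $\rho(\nu_+-\nu_-)$, where $\nu_\pm$ are probability measures and $\rho\le2K\sqrt N$. Consequently
\begin{equation}\label{step}
\Big|a(\beta)'Xz-v'z-\rho\int b(\beta+tz)\,(\nu_+-\nu_-)(dt)\Big|\le\frac{\rho\sqrt R}s .
\end{equation}

Fix $h\ne0$. Let $z_1,\dots,z_s$ be equal to ${\rm sign}(h_j)e_j$ with probability $|h_j|/\|h\|_1$, and let $t_i^\pm\sim\nu_\pm$, all independently. Apply \eqref{step} with $z=z_i$ and
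$$\beta=\beta_i=\sum_{l<i}t_l^+z_l+\sum_{l>i}t_l^-z_l ,$$
take expectations, and sum over $i$. The terms in $b$ telescope, because $\beta_i+t_i^+z_i=\beta_{i+1}+t_{i+1}^-z_{i+1}$. As $z_i$ is independent of $\beta_i$ and has mean $h/\|h\|_1$, we obtain
$$
\Big|\sum_{i=1}^s\big(\E a(\beta_i)'Xh-v'h\big)\Big|\le3\rho\sqrt R\,\|h\|_1 .
$$
Hence $|u'Ah|\le\sqrt R\,\big(\|Xh\|_2+6K\sqrt N\|h\|_1/s\big)$. Take the supremum over $u$ and $h$, and let $R$ decrease to $R^*$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thmupper}]
We expand $\|Ah\|_2^2$ along the columns of $A'A$, as is done in \cite{AH10}, and for sparse PCA in \cite{CPR15}. In the present normalization, the constraint vector $a_j$ may be taken to minimize $\|a\|_2+s\|A'A_j-X'a\|_\infty$. By convex duality, the minimum equals
$$
\max\{A_j'Ah:\ \|Xh\|_2\le1,\ \|h\|_1\le s\}\le\Omega\|A_j\|_2 .
$$
Let $\tau=\sqrt{2\log(2p/\eta)}$. With probability at least $1-\eta$, the vector $\beta^*$ is feasible in Definition~\ref{dfnads}. Then $h=\check\beta-\beta^*$ satisfies \eqref{cone}, and $|a_j'Xh|\le2\tau\|a_j\|_2$. It follows that
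$$
|A_j'Ah|\le|a_j'Xh|+\|A'A_j-X'a_j\|_\infty\|h\|_1\le8K^3\tau\,\Omega\|A_j\|_2 .
$$
Outside the $s$ longest columns of $A$, we have $\|A_j\|_2\le\sqrt{D/s}$. Therefore
$$
\sum_j|h_j|\,\|A_j\|_2\le\sqrt D\,\|h\|_2+\sqrt{D/s}\,\|h\|_1\le12K^3\tau\sqrt{sD}.
$$
Thus $\|Ah\|_2^2=\sum_jh_jA_j'Ah\le96K^6\tau^2\,\Omega\sqrt{sD}$, and Lemma~\ref{lemlower} ends the proof.
\end{proof}

\subsection{Proof of Theorem \ref{thmclique}}

\begin{proof}
Choose $\gamma\in(1/3,1/2)$ with $5\gamma>5/2-\delta$, and let $\omega=\lceil N^\gamma\rceil$ be the size of the planted clique. Split the vertices into three fixed parts of size $N$, and let $S_1,S_2,S_3$ be their intersections with the clique. With probability $1-o(1)$, each of these has at least $\omega/4$ elements. We condition on such a clique.

Let $W_{a,b}=1$ if $a$ and $b$ are adjacent, and $W_{a,b}=-1$ otherwise. Take $s=N$. Index the $p=N^2$ covariates by the pairs $(a,b)$ with $a$ in the second part and $b$ in the third. For $i$ in the first part, set
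$$U_{i,(a,b)}=W_{i,a}W_{i,b}.$$
The unlabeled sample consists of $N$ copies of each row of $U$. Thus $X=I_p$ and
$$\|Ah\|_2^2=\tfrac12\|h\|_2^2+\tfrac1{2N}\|Uh\|_2^2 .$$
With $S=S_2\times S_3$, write $U=\one_{S_1}\one_S'+F$. For large $N$ we have $|S|\le\omega^2\le s$.

\medskip\noindent\emph{Step 1: the matrix $F$.}
The rows of $F$ are independent, with entries bounded by $1$ in absolute value. A row outside $S_1$ has second moment matrix $I_p$. A row in $S_1$ equals $\one_{S_2}\otimes y+x\otimes\one_{S_3}+x\otimes y$, where $x$ and $y$ are uniform signs outside $S_2$ and $S_3$ and vanish on these sets. The three terms are uncorrelated and have disjoint supports, so the second moment matrix of this row has operator norm at most $\omega$. Hence $\E F'F$ has operator norm at most $N+\omega^2\le2N$.

For a symmetric matrix $Q$, let $\Lambda(Q)$ be the maximum of $|h'Qh|$ over $s$-sparse unit vectors. We use an inequality of Rudelson and Vershynin \cite{RV08}; see also \cite[Lemma 12.36]{FR13}. For fixed $x_1,\dots,x_N\in[-1,1]^p$, independent uniform signs $\chi_i$ and $s\le N$, it states that
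$$
\E\Lambda\Big(\sum_i\chi_ix_ix_i'\Big)\le C\sqrt s\,\log(4s)\sqrt{\log(8p)\log(9N)}\ \Lambda\Big(\sum_ix_ix_i'\Big)^{1/2}.
$$
By symmetrization, $\E\Lambda(F'F)\le2N+C\sqrt N\log^2N\,(\E\Lambda(F'F))^{1/2}$. Thus $\E\Lambda(F'F)\le CN\log^4N$ and, with probability $1-o(1)$,
\begin{equation}\label{rv}
\|Fh\|_2^2\le N\log^5N\,\|h\|_2^2\quad\text{for all $2s$-sparse }h .
\end{equation}

\medskip\noindent\emph{Step 2: the minimax risk.}
Let $\hat\beta$ be the $s$-sparse least squares estimator. Estimate $\beta^*$ by $\hat\beta$, and $U\beta^*$ by $\one_{S_1}\one_S'Y+F\hat\beta$. This is allowed in the definition of $R^*$, where the design is fixed. Under \eqref{rv}, the bounds \eqref{subset} give
$$
R^*\le Cs\log p+\omega^3/N+Cs\log p\,\log^5N\le CN\log^6N .
$$

\medskip\noindent\emph{Step 3: the labels.}
We turn edges into Gaussian variables in the manner of \cite{MW15,BBH18}. Let $t=1/\log N$, and let $\phi$ be the standard Gaussian density. Define $\phi_+(x)=\phi(x-t)$ if $|x-t/2|\le(\log2)/t$, and $\phi_+(x)=\phi(x)$ otherwise. By symmetry about $t/2$, $\phi_+$ is a density. It is at most $2\phi$, so $\phi_-=2\phi-\phi_+$ is a density as well. Both can be sampled by rejection from $\phi$.

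Draw $Y_{(a,b)}$ from $\phi_+$ if $W_{a,b}=1$, and from $\phi_-$ otherwise. Given the clique, these variables are independent of each other and of $U$. They have density $\phi$ outside $S$, and $\phi_+$ on $S$. The total variation distance from $\phi_+$ to $\mathcal N(t,1)$ is at most $\exp(-\log^2N/C)$. Up to $o(1)$ in total variation, $Y$ thus follows model \eqref{model} with $\beta^*=t\one_S$.

\medskip\noindent\emph{Step 4: finding the clique.}
Suppose that the conclusion of the theorem fails for all large $s$. Run $\hat\theta$ on these data, average its output over the copies of each row of $U$, and rescale. With probability at least $3/4-o(1)$, this gives $\hat u\in\R^N$ with
$$\|\hat u-U\beta^*\|_2^2\le2N\,s^{1/2-\delta}R^*\le CN^{5/2-\delta}\log^6N .$$
We have $U\beta^*=t|S|\one_{S_1}+tF\one_S$ and $|S|\ge\omega^2/16$. By \eqref{rv} and the choice of $\gamma$,
$$
\Big\|\frac{\hat u}{t|S|}-\one_{S_1}\Big\|_2^2\le\frac{CN^{5/2-\delta}\log^8N}{\omega^4}+\frac{CN\log^5N}{\omega^2}=o(\omega).
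$$
One of the upper level sets $H$ of $\hat u$ therefore differs from $S_1$ by $o(\omega)$ elements. Every vertex of the clique has at least $|H|-o(\omega)$ neighbours in $H$. By Hoeffding's inequality, with probability $1-o(1)$, every other vertex has at most $0.6|S_1|$ neighbours in $S_1$. The clique is then exactly the set of vertices with at least $3|H|/4$ neighbours in $H$.

Trying all upper level sets finds a clique of size $\omega$ in polynomial time, with probability at least $3/4-o(1)$. This contradicts Assumption ${\rm PC}$.
\end{proof}

\end{document}
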